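# Reasoning about Cardinal Directions between Extended Objects: A Trichotomy for Subclasses Containing North, East and the Universal Relation

Claude

*Autonomous unpublished manuscript*

## Abstract

The cardinal direction calculus (CDC) of Goyal and Egenhofer describes directions between plane regions by unions of 218 basic relations. Liu and Li showed that consistency checking is NP-hard for basic constraints once some pairs may be left unspecified. This paper determines the complexity of every set of CDC relations, basic or disjunctive, that contains north, east and the universal relation. Consistency checking for such a set is NL-complete, P-complete or NP-complete, and all three cases occur. The case depends on whether the bounding boxes of solutions are closed under coordinatewise minimum or maximum, and this criterion is decidable. The first two cases can be solved in cubic time. If the set also contains the nine-tile relation, it either lies in one explicit tractable class or is NP-complete. The same results hold for possibly disconnected regions.

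## 1. Introduction

The direction from one country to another depends on their shapes as well as their positions. The cardinal direction calculus (CDC) [6, 13] accounts for this by recording which of the nine tiles around the bounding box of a reference region are met by a primary region. Connected regions give 218 basic relations, and unions of these express indefinite information.

For a set $\mathcal S$ of CDC relations, called a *subclass*, write $\mathbf{RSAT}(\mathcal S)$ for the consistency problem of networks over $\mathcal S$. Liu et al. [9] solved complete basic networks in cubic time and showed that the general problem is NP-complete. Liu and Li [8] raised the problem of locating the boundary between tractable and intractable subclasses. They proved that the basic relations become NP-hard when the universal relation $\ast$ is added, that is, when constraints may be omitted. On the positive side, Navarrete et al. [11] found a tractable class of convex relations between rectangles, and left open the identification of a maximal tractable subclass of their calculus.

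By the theorem of Liu and Li, a tractable language for incomplete information must give up some basic relations, unless P = NP. We therefore require only two of them. A *compass subclass* is any subclass that contains $\ast$, one of $N,S$, and one of $E,W$. Its other members are arbitrary unions of basic relations. There are more than $2^{2^{218}-3}$ compass subclasses, and this paper classifies all of them.

Given two solutions of a network, take the smaller of the two values of every coordinate of every bounding box. If the resulting boxes always come from a solution, we call the subclass $SW$-closed. Using the larger value on one or both axes gives three more notions, one for each remaining corner. For a compass subclass we prove that consistency is

- NL-complete if the subclass is closed for all four corners;
- P-complete, and decidable in cubic time, if it is closed for some but not all corners;
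- NP-complete if it is closed for no corner.

Closure can be tested on networks of an explicitly bounded, though very large, size. Constraint propagation, formalized as Datalog, decides consistency exactly in the first case. If the subclass also contains the relation "meets all nine tiles", then it either lies in an explicit tractable class $\mathcal H$ or is NP-complete. Thus $\mathcal H$ plays the part that ORD-Horn [12] plays in the Interval Algebra. The same argument answers the question of Navarrete et al.

Classifications are known for the Interval Algebra [7], for constraints over $(\mathbb Q,<)$ [2], and for expansions of the basic relations of the Rectangle Algebra and of the point-based direction calculus [1]. In those formalisms an object is a fixed number of coordinates. A CDC region, in contrast, can wind around any number of boxes, and the existence of a suitable shape constrains all of them at once. Eliminating the shapes leaves infinitely many relations of unbounded arity. Our main step shows that, in a closed subclass, only the extreme positions of the boxes matter and shapes of bounded complexity suffice. For NP-hardness we combine the idea of defining relations outside the CDC, taken from [8], with the theorem of Bodirsky and Kára [2].

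Section 2 fixes notation. Section 3 studies the order relations that a compass subclass defines. Section 4 proves the trichotomy, and Section 5 applies it to explicit subclasses. Section 6 treats disconnected regions, and Section 7 concludes.

## 2. Cardinal Direction Calculus: Layouts and Stars

A *region* is a nonempty bounded regular closed subset of the plane. Until Section 6, regions have connected interiors. A *box* is a region that is an axis-parallel rectangle. The smallest box containing a region $a$ is
$$\mathcal M(a)=[x^-(a),x^+(a)]\times[y^-(a),y^+(a)].$$
The four numbers are the *endpoints* of $a$. We call $x^-,y^-$ *lower* and $x^+,y^+$ *upper* endpoints.

The lines through the sides of $\mathcal M(b)$ cut out nine open *tiles*, named $NW,N,NE,W,O,E,SW,S,SE$. The basic relation $\mathrm{dir}(a,b)$ is the set of names of the tiles that $a$ meets, written for example $N{:}NE{:}E$. Since $a$ is the closure of its interior, this agrees with the definition in [8]. We identify a CDC relation with the set of basic relations it contains.

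A *network* is a finite set of constraints $u\,R\,v$, each requiring $\mathrm{dir}(u,v)\in R$. Our algorithms accept all networks. Our reductions put at most one constraint on each ordered pair, so filling in $\ast$ gives complete networks in the sense of [8].

**Definition 1.** A *layout* of a network assigns a box to each variable. It is *feasible* if these are the bounding boxes of a solution. It is *generic* if the endpoints on each axis are pairwise distinct.

**Definition 2.** A *star* is a network $\{u\,R_i\,v_i:1\le i\le j\}$ on distinct variables. It has *centre* $u$, *leaves* $v_i$, and *relation set* $\{R_1,\dots,R_j\}$. A layout of a star is *proper* if no endpoint of a leaf equals an endpoint of the centre on the same axis. A *witness* for the layout is a region whose bounding box is the box of $u$ and which has relation $R_i$ to the box of $v_i$ for every $i$.

We use three immediate properties throughout.

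- **(P1)** A layout of a star is feasible iff it has a witness. Deleting or duplicating leaves preserves feasibility.
- **(P2)** A layout of a network is feasible iff it induces a feasible layout of the *star at $u$* for every variable $u$. This star has one leaf for each constraint $u\,R\,v$.
- **(P3)** Increasing homeomorphisms of the two axes map solutions to solutions. Hence feasibility depends only on the order of the endpoints on each axis, including ties.

**Definition 3.** The $SW$-*combination* of two layouts takes the minimum of the two values of each endpoint. The $SE$-, $NW$- and $NE$-combinations take the maximum instead on the $x$-axis, on the $y$-axis, and on both axes, respectively. For a corner $\chi$, a network is $\chi$-*closed* if its feasible layouts are closed under $\chi$-combination. A subclass is $\chi$-closed if all networks over it are.

Reflecting an axis maps compass subclasses to compass subclasses, permutes the corners and preserves complexity.

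The first lemma is the regularization of [9].

**Lemma 1.** *Let $G$ be a finite grid of axis-parallel lines that includes the lines through the sides of $\mathcal M(a)$. Let $a^G$ be the union of the closures of the open cells that $a$ meets. Then $a^G$ is a region and $\mathcal M(a^G)=\mathcal M(a)$.*

*Proof.* The interior points of $a$ off the grid are dense in $a$, so $a\subseteq a^G\subseteq\mathcal M(a)$. The union of the interior of $a$ with the chosen open cells is open, connected and dense in $a^G$. Hence $a^G$ has connected interior. ∎

For a layout $s$ of a star, let $s^\varepsilon$ be obtained by moving each side of the centre's box inward by $\varepsilon$.

**Lemma 2.** *Let $s$ be a layout of a star.*

*(a) For all small $\varepsilon>0$, the layout $s^\varepsilon$ is proper, and it is feasible iff $s$ is.*

*(b) If $s$ is proper and feasible, then every layout sufficiently close to $s$ is feasible.*

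*In particular, every feasible layout of a star is a limit of generic feasible layouts.*

*Proof.* (a) Properness is clear. Choose increasing homeomorphisms of the axes that map the old centre box onto the new one and fix all leaf endpoints strictly inside its projections. An interior point of the old box and its image lie in the same tiles of the unmoved leaves. So this map and its inverse carry witnesses to witnesses.

(b) Let $a$ be a witness and $G$ the grid of all endpoints. Mark the midpoint of every cell that $a$ meets. Join two marks by a segment when their cells share a side. The resulting figure is connected, because the interior of $a^G$ remains connected when the grid vertices are removed.

Now move each endpoint by less than a quarter of the least distance between parallel grid lines. For each side of $\mathcal M(a)$, pick a marked cell along it, and join its mark perpendicularly to the corresponding side of the new centre box.

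Every mark stays in the same tile of every leaf. A segment between two marks crosses at most one line of any given leaf. The four added segments cross none, since $s$ is proper. So a thin closed neighbourhood of the figure, cut off at the new centre box, meets the same tiles as $a$ did. It is a witness for the new layout. ∎

## 3. Defining Order Relations in a Compass Subclass

In this section and the next, $\mathcal S$ is a fixed compass subclass, and all networks are over $\mathcal S$.

**Proposition 1.** *Let $e$ be an endpoint of $u$ and $e'$ an endpoint of $v$ on the same axis. There is a network with auxiliary variables whose solutions, restricted to $u,v$, are exactly the pairs of regions with $e<e'$.*

*Proof.* By symmetry, assume that $N,E\in\mathcal S$ and that the axis is $x$. Impose $w_2\,E\,w_1$ and $w_3\,E\,w_2$, which give $x^+(w_1)<x^-(w_3)$. Then add the following constraints.

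| Case | Constraints |
|---|---|
| $e=x^+(u)$ | $u\,N\,w_1$ |
| $e=x^-(u)$ | $w_0\,N\,u,\quad w_0\,N\,w_1$ |
| $e'=x^-(v)$ | $v\,N\,w_3$ |
| $e'=x^+(v)$ | $w_4\,N\,v,\quad w_4\,N\,w_3$ |

These imply $e\le x^+(w_1)$ and $x^-(w_3)\le e'$.

Conversely, let $e<c<d<e'$ and take $\Lambda$ large. Let $w_1,w_2,w_3$ be boxes with $x$-projections $[-\Lambda,c]$, $[c,d]$, $[d,\Lambda]$ and a common $y$-projection below $u$ and $v$. Where $w_0$ or $w_4$ is needed, its two reference objects have overlapping $x$-projections. Take a box high above the overlap. ∎

**Definition 4.** An *extended network* is a network together with real variables, each assigned to an axis, and strict inequalities between terms of the same axis. A *term* is an endpoint or a real variable. A relation on the reals is *definable* if it is the projection of the solutions of an extended network to some of its real variables.

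A real variable can be represented by a lower endpoint of a fresh spatial variable, and Proposition 1 then eliminates the inequalities. So let $\Gamma$ be a finite set of relations definable on one axis, and let $\mathrm{CSP}(\Gamma)$ be the satisfiability problem for conjunctions of constraints from $\Gamma$. Then $\mathrm{CSP}(\Gamma)$ reduces to $\mathbf{RSAT}(\mathcal S)$ in logarithmic space. By (P3), definable relations are unions of order types, so we may equally read them over $\mathbb Q$.

**Definition 5.** Fix an extended network and some terms of one axis. Their *order set* consists of the linear orders in which they occur, with distinct values, in solutions. We write orders as words, smallest term first.

A set $L$ of such words is *left-closed* if it has the following property. Whenever $w$ is a prefix of a word in $L$ and $\sigma\in L$, the set $L$ contains the *splice* of $w$ with $\sigma$, which is $w$ followed by the remaining letters in the order of $\sigma$. The set is *right-closed* if its reversed words form a left-closed set.

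Left-closure is the shuffle closure of [2], restricted to tuples without ties. We need the following result.

**Theorem (Bodirsky and Kára [2]).** *Let $\Gamma$ be a finite set of relations first-order definable in $(\mathbb Q,<)$ that includes $<$. Then $\mathrm{CSP}(\Gamma)$ is NP-complete unless $\Gamma$ is preserved by one of the binary operations $\min,\mathrm{mi},\mathrm{mx},\mathrm{ll}$, or by the dual $-f(-p,-q)$ of one of them.*

Only two facts about these operations are used. For $f\in\{\min,\mathrm{mi},\mathrm{mx}\}$, if $\min(p,q)<\min(p',q')$ then $f(p,q)<f(p',q')$. Also, $\mathrm{ll}(p,q)<\mathrm{ll}(p',q')$ holds if $p\le0$ and $p<p'$, or if $p,p'>0$ and $q<q'$.

**Proposition 2.** *Suppose that, on the same axis, some order set is not left-closed and some order set is not right-closed. Then $\mathbf{RSAT}(\mathcal S)$ is NP-hard.*

*Proof.* For an order set $L$ on terms $e_1,\dots,e_j$, let $\rho_L(l_1,h_1,\dots,l_j,h_j)$ say that some solution has $l_i<e_i<h_i$ for all $i$. This relation is definable. By (P3), a tuple of disjoint nondegenerate intervals $[l_i,h_i]$ belongs to $\rho_L$ iff their order belongs to $L$.

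Suppose $f\in\{\min,\mathrm{mi},\mathrm{mx},\mathrm{ll}\}$ preserves $\rho_L$. Let $\pi,\sigma\in L$ and let $w$ be a prefix of $\pi$. Choose one tuple of disjoint rational intervals in the order $\pi$, with those of $w$ below $0$ and the rest above $1$. Choose another in the order $\sigma$ inside $(0,1)$. Applying $f$ gives disjoint intervals in the spliced order. So $L$ is left-closed. Symmetrically, preservation by a dual operation implies that $L$ is right-closed.

For the two order sets $L,L'$ of the hypothesis, the theorem of Bodirsky and Kára therefore shows that $\mathrm{CSP}(\{<,\rho_L,\rho_{L'}\})$ is NP-hard. ∎

We next describe the stars in the remaining situation.

**Definition 6.** A *clause* of a star is a formula $e>e_1\vee\dots\vee e>e_j$, with $j\ge0$, on endpoints of one axis. It is *valid* if it holds in every generic feasible layout. The star is *clausal* if every generic layout that satisfies all valid clauses is feasible.

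A valid clause holds in every proper feasible layout. Otherwise, by Lemma 2(b), we could lower $e$ slightly and then perturb to a generic counterexample.

For a star, let $\Omega$ be the set of pairs $(\pi,\sigma)$ formed by the $x$-order and the $y$-order of a generic feasible layout.

**Lemma 3.** *If $\Omega=X\times Y$ with $X$ and $Y$ left-closed, then the star is clausal. In particular, every $SW$-closed star is clausal.*

*Proof.* Let a generic layout satisfy all valid clauses, and let $e_1\cdots e_j$ be its $x$-order. For each $i$ the clause $\bigvee_{h>i}e_i>e_h$ fails, so it is not valid. Hence some $\sigma_i\in X$ has $e_i$ before all of $e_{i+1},\dots,e_j$. The word $\sigma_1$ begins with $e_1$. If a word of $X$ begins with $e_1\cdots e_{i-1}$, splicing this prefix with $\sigma_i$ gives one that begins with $e_1\cdots e_i$. Thus $e_1\cdots e_j\in X$. The same holds on the $y$-axis, so the layout is feasible.

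Now let the star be $SW$-closed, and let $s,t$ be generic feasible layouts. Translate $s$ far to the northwest of $t$. Their $SW$-combination has the $x$-order of $s$ and the $y$-order of $t$, so $\Omega$ is a product. To obtain a splice, use (P3) to move a prefix of the endpoints of $s$ below those of $t$, and the remaining ones above. ∎

The next proposition shows that the two axes cannot interact. A separation of this kind appears in [1] for languages in which equality of coordinates is available.

**Proposition 3.** *If all order sets on both axes are left-closed, then every star is clausal.*

*Proof.* Call two words *neighbours* if they differ by swapping two consecutive letters. We first show that a left-closed set $L$ is connected under this relation. Take distinct words $\pi=we\cdots$ and $\sigma=wc_1\cdots c_je\cdots$ in $L$, where $w$ is their longest common prefix. Splice $we$ with $\sigma$, and then splice $wc_1\cdots c_{j-1}$ with the result. This gives $\sigma$ with $c_j$ and $e$ swapped, which has one inversion fewer relative to $\pi$. Connectedness follows.

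Fix a star, let $X,Y$ be the projections of $\Omega$, and put $\Omega(\pi)=\{\sigma:(\pi,\sigma)\in\Omega\}$. By the last statement of Lemma 2, $X$ and $Y$ are order sets. By Lemma 3 it suffices to prove $\Omega=X\times Y$.

Suppose not. Since $X$ is connected, it has neighbours $\pi,\pi'$ with $\Omega(\pi')\not\subseteq\Omega(\pi)$. Add to the star all inequalities on which $\pi$ and $\pi'$ agree. By Lemma 2, the order set of the $y$-endpoints is then $\Omega(\pi)\cup\Omega(\pi')$. This set is connected and $\Omega(\pi)\neq\varnothing$. So there are neighbours $\sigma,\sigma'$ with
$$(\pi,\sigma)\notin\Omega,\qquad(\pi',\sigma)\in\Omega,\qquad(\pi,\sigma')\in\Omega.$$
Let $e<e'$ be the pair of $\pi$ that is swapped in $\pi'$, and let $d<d'$ be the pair of $\sigma$ that is swapped in $\sigma'$. Add also the inequalities on which $\sigma$ and $\sigma'$ agree, and real variables with
$$e<p,\qquad p'<e',\qquad d<q,\qquad q'<d'.$$

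We claim that this defines $p'<p\vee q'<q$. If $p\le p'$ and $q\le q'$, a solution would have the orders $(\pi,\sigma)$, which is impossible. If $p'<p$, take a solution with orders $(\pi',\sigma)$. By (P3) we can arrange $p'<e'<e<p$, with $d$ as small and $d'$ as large as required. The case $q'<q$ is symmetric.

Two copies of this extended network now define
$$\exists q,q'\ \big[(p'<p\vee q'<q)\wedge(p'<p''\vee q<q')\big],$$
which is $p'<p\vee p'<p''$. Its order set contains $p\,p'\,p''$ and $p''\,p'\,p$, but not the splice $p\,p''\,p'$. This contradicts the hypothesis. ∎

## 4. Consistency Checking in Compass Subclasses

Proposition 3 does not yet give an algorithm. A large star may have exponentially many valid clauses, and layouts with ties have not been described. This section removes both obstacles.

### 4.1. Rules Related to Stars

In a star, the *role* of an endpoint of a leaf $v_i$ consists of the relation $R_i$ and the kind of the endpoint ($x^-$, $x^+$, $y^-$ or $y^+$). Each endpoint of the centre has a role of its own. In a layout, $\mathrm{lo}_r$ and $\mathrm{hi}_r$ denote the least and the greatest value of an endpoint with role $r$.

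**Definition 7.** Let $T\subseteq\mathcal S$. Let $r$ be a role and $B$ a set of roles, all on one axis and occurring in stars with relation set $T$. The pair $(r,B)$ is a *rule* of $T$ if
$$\bigvee_{b\in B}\mathrm{lo}_r>\mathrm{hi}_b\tag{1}$$
holds in every proper feasible layout of every star with relation set $T$. It is *minimal* if no $(r,B')$ with $B'\subsetneq B$ is a rule of $T$.

The number of rules depends only on $\mathcal S$.

**Lemma 4.** *Let $\Sigma$ be a star with relation set $T$.*

*(a) Suppose $(r,B)$ is not a rule of $T$. Let $e,e_1,\dots,e_j$ be distinct endpoints of $\Sigma$, no two belonging to the same leaf. Suppose $e$ has role $r$ and each $e_i$ has a role in $B$. Then $\Sigma$ has a proper feasible layout with $e\le e_i$ for all $i$.*

*(b) A layout of $\Sigma$ that satisfies the rules of $T$ satisfies every valid clause of $\Sigma$.*

*Proof.* (a) Take a proper feasible layout $t$, of some star with relation set $T$, that violates (1). Give the centre of $\Sigma$ the centre box of $t$. If $e$ belongs to a leaf, give that leaf a box of $t$ attaining $\mathrm{lo}_r$. If $e_i$ belongs to a leaf and has role $b$, give that leaf a box attaining $\mathrm{hi}_b$. Give every other leaf any box of $t$ with the same relation. The result is feasible by (P1).

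(b) Suppose a valid clause $e>e_1\vee\dots\vee e>e_j$ fails in the layout, and choose one with $j$ least. A literal comparing endpoints of one box is constantly true or constantly false, so none occurs. No box supplies two of the $e_i$, since exceeding an upper endpoint implies exceeding the lower one. So $e,e_1,\dots,e_j$ belong to distinct variables.

Let $r$ be the role of $e$ and $B$ the set of roles of the $e_i$. The layout violates (1), so $(r,B)$ is not a rule. By (a), the clause fails in a proper feasible layout. This contradicts its validity. ∎

Put
$$z=4|\mathcal S|+1,\qquad\mu=5^{(z+1)^4+1},\qquad K=|\mathcal S|\,(z\mu)^4.$$

**Proposition 4.** *Suppose every star with at most $K$ leaves is clausal. Then a proper layout of a star with any number of leaves is feasible iff it satisfies the rules of its relation set.*

*Proof.* Necessity holds by definition. Let $s$ be a proper layout that satisfies the rules. We obtain a witness for a test star of bounded size, find intervals on which that witness behaves uniformly, and move the leaves of $s$ into those intervals.

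*Step 1: zones.* Let $\varepsilon>0$ be less than half of every positive difference between endpoints of $s$ on the same axis. Cut each axis at the two endpoints of the centre, and at $\mathrm{lo}_r-\varepsilon$ and $\mathrm{hi}_r+\varepsilon$ for each leaf role $r$ of that axis. This gives at most $z$ bounded open intervals per axis, called *zones*. Every leaf endpoint with role $r$ lies in a zone contained in $(\mathrm{lo}_r-\varepsilon,\mathrm{hi}_r+\varepsilon)$.

The *type* of a leaf consists of its relation and the zones of its four endpoints. Any layout of any star with the same centre box and the same set of types as $s$ is proper. It also satisfies the rules, because $\mathrm{lo}_r>\mathrm{hi}_b$ in $s$ implies $\mathrm{lo}_r-\varepsilon>\mathrm{hi}_b+\varepsilon$.

*Step 2: the test star.* Divide each zone into $\mu$ equal *slots*. For each type occurring in $s$, consider every choice of four slots in its zones such that, on each axis, the slot for the lower endpoint strictly precedes the slot for the upper one. Create a leaf of that type with endpoints inside these slots, keeping all endpoints distinct.

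With the centre box of $s$, this is a generic layout of a star with at most $K$ leaves. By Step 1 and Lemma 4(b) it satisfies all valid clauses. It therefore has a witness $a$.

*Step 3: windows.* We maintain in each zone $Z$ an open interval $J(Z)$, its *window*. Initially $J(Z)=Z$. The *fifths* of a window are the five open intervals obtained by dividing it equally.

A *pattern* is a tuple $(Z_1,Z_2,Z_3,Z_4)$ in which $Z_1$ is an $x$-zone or $-\infty$, $Z_2$ is an $x$-zone or $+\infty$, and $Z_3,Z_4$ are chosen likewise on the $y$-axis. An *instance* of the pattern is a nonempty open rectangle $(\xi_1,\xi_2)\times(\xi_3,\xi_4)$ with $\xi_i\in J(Z_i)$, or $\xi_i=Z_i$ when $Z_i$ is infinite. An instance is *wide* if, for every zone $Z$ of the pattern, its projection to the axis of $Z$ contains a fifth of $J(Z)$. A pattern is *void* if $a$ misses all its instances.

Suppose a pattern is not void but has a wide instance $Q$ that $a$ misses. For each zone $Z$ of this pattern, replace $J(Z)$ by a fifth contained in the projection of $Q$. Every instance of the pattern now lies in $Q$, so the pattern has become void. Patterns that were void remain void.

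There are at most $(z+1)^4$ patterns, so this can be repeated at most $(z+1)^4$ times. At the end, each fifth of each window still contains a slot, and
$$\text{for each pattern, }a\text{ meets all of its wide instances or none of them.}\tag{2}$$

*Step 4: the witness.* Call the middle fifth of a final window the *core* of its zone. Let $G$ be the grid given by the endpoints of the centre and the ends of all cores. By (P3), we may move the leaf endpoints of $s$ into the cores of their zones, preserving order and ties. We show that $a^G$ is then a witness for $s$.

Let $v$ be a leaf of $s$. Choose a test leaf $v^*$ of the same type whose lower endpoints lie in the second fifths of their windows and whose upper endpoints lie in the fourth fifths.

Fix a tile name $\chi$. Enlarge the tile $\chi(v)$ to an open rectangle $Q$ by pushing each finite bound outward to the end of its core. The cells of $G$ that meet $\chi(v)$ are exactly those contained in $Q$. Hence $a^G$ meets $\chi(v)$ iff $a$ meets $Q$.

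The rectangles $Q$ and $\chi(v^*)$ are instances of the same pattern. The first is wide because its projections contain the relevant cores. The second is wide as well. Its $x$-projection contains the first fifth of the relevant window if $\chi$ is in the west column, the relevant cores if $\chi$ is in the middle column, and the last fifth if $\chi$ is in the east column. The same holds for rows.

By (2), $a$ meets $Q$ iff it meets $\chi(v^*)$. Thus $\mathrm{dir}(a^G,v)=\mathrm{dir}(a,v^*)$, which belongs to the relation of $v$. By Lemma 1, $a^G$ is a witness. ∎

The witness just constructed is a union of at most $(2z+1)^2$ boxes, however many leaves the star has.

### 4.2. Constraints Related to Networks

An *OR-constraint* with *head* $p$ is a formula $p\succ_1q_1\vee\dots\vee p\succ_jq_j$, where $j\ge0$ and each $\succ_i$ is $>$ or $\ge$. Such a constraint is preserved by coordinatewise minimum: a literal that holds in the solution with the smaller head still holds in the minimum. Systems of these constraints are known from AND/OR scheduling [10] and temporal reasoning [2, 3]. The procedure used below to solve them is standard.

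**Proposition 5.** *Suppose every star with at most $K$ leaves is clausal. Then $\mathcal S$ is $SW$-closed, and the consistency of a network with $n$ variables and $m$ constraints can be decided in time $O(n(n+m))$.*

*Proof.* Let $\iota(r)$ be $1$ for the two lower roles of the centre, $-1$ for its two upper roles, and $0$ for leaf roles. Passing from $s$ to $s^\varepsilon$ adds $\iota(r)\varepsilon$ to $\mathrm{lo}_r$ and $\mathrm{hi}_r$. Let $\succ_{rb}$ be $\ge$ if $\iota(r)>\iota(b)$, and $>$ otherwise. By Lemma 2(a) and Proposition 4, an arbitrary layout of a star is feasible iff
$$\bigvee_{b\in B}\mathrm{lo}_r\succ_{rb}\mathrm{hi}_b\tag{3}$$
holds for every minimal rule $(r,B)$ of its relation set.

Given a network, form a system $\Psi$. Its unknowns are all endpoints, together with $l_{u,r}$ and $h_{u,r}$ for each variable $u$ and each role $r$ of the star at $u$. For every $u$ it contains:

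- $x^+(u)>x^-(u)$ and $y^+(u)>y^-(u)$;
- $e\ge l_{u,r}$ and $h_{u,r}\ge e$ for each endpoint $e$ with role $r$ in the star at $u$;
- $\bigvee_{b\in B}l_{u,r}\succ_{rb}h_{u,b}$ for each minimal rule $(r,B)$ of that star's relation set.

In any solution, $l_{u,r}\le\mathrm{lo}_r$ and $h_{u,r}\ge\mathrm{hi}_r$, and we may take equality in both. By (3) and (P2), the solutions of $\Psi$ project exactly onto the feasible layouts. Since $\Psi$ consists of OR-constraints, $\mathcal S$ is $SW$-closed.

The system has $O(n)$ unknowns and size $O(n+m)$. Call a set $U$ of unknowns *low* if every constraint with head $p\in U$ has a literal $p\ge q$ with $q\in U$. The largest low set is found in linear time by starting with all unknowns and deleting violators.

In any solution, the unknowns of least value form a nonempty low set. So we reject if the largest low set $U$ is empty. Otherwise we delete $U$ and all constraints that mention it. Any solution of the remaining system extends by giving $U$ one value below all the others. We repeat until no unknown is left, which takes $O(n)$ rounds. ∎

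**Proposition 6.** *If some $T\subseteq\mathcal S$ has a minimal rule $(r,B)$ with $|B|\ge2$, then $p>q\vee p>q'$ is definable.*

*Proof.* Split $B$ into nonempty parts $B_1,B_2$. Minimality gives $r\notin B$. Take a star with relation set $T$ and enough leaves to choose an endpoint $e$ with role $r$ and an endpoint $e_b$ with each role $b\in B$, no two on the same leaf. Add
$$e<p,\qquad q<e_b\ \ (b\in B_1),\qquad q'<e_b\ \ (b\in B_2).$$
By Lemma 2(a), any solution can be made proper without changing $p,q,q'$. The rule then gives $e>e_b$ for some $b$, so $p>q$ or $p>q'$.

Conversely, suppose $p>q$; the other case is symmetric. As $(r,B_2)$ is not a rule, Lemmas 4(a) and 2(b) give a feasible layout with $e<e_b$ for all $b\in B_2$. On this axis, use (P3) to move the endpoints up to $e$ into $(q,p)$, and all larger ones above $\max(p,q')$. All added inequalities then hold. ∎

### 4.3. The Trichotomy

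**Theorem 1.** *Let $\mathcal S$ be any set of CDC relations that contains $\ast$, one of $N,S$, and one of $E,W$.*

1. *If $\mathcal S$ is closed for all four corners, then $\mathbf{RSAT}(\mathcal S)$ is NL-complete.*
2. *If $\mathcal S$ is closed for some but not all corners, then $\mathbf{RSAT}(\mathcal S)$ is P-complete.*
3. *If $\mathcal S$ is closed for no corner, then $\mathbf{RSAT}(\mathcal S)$ is NP-complete.*

*In the first two cases, consistency is decidable in time $O(n^3)$ for fixed $\mathcal S$. Moreover, $\mathcal S$ is $\chi$-closed iff every star over $\mathcal S$ with at most $K$ leaves is $\chi$-closed, and it is decidable which case applies.*

*Proof.* If all stars with at most $K$ leaves are $SW$-closed, then Lemma 3 and Proposition 5 show that $\mathcal S$ is $SW$-closed and give the time bound. Reflections handle the other corners. Closure of one star is decidable: pairs of layouts have finitely many order types, and by Lemma 1 a witness may be sought among unions of cells of the endpoint grid. Guessing an order type and such unions also shows that $\mathbf{RSAT}(\mathcal S)$ is always in NP.

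Suppose Proposition 2 does not apply. Then on each axis either all order sets are left-closed or all are right-closed. After reflections, all are left-closed, and Propositions 3 and 5 show that $\mathcal S$ is closed for a corner. This proves statement 3.

For the other two statements, assume after reflections that $\mathcal S$ is $SW$-closed. There are two possibilities.

*Every minimal rule has $|B|\le1$.* Then $\Psi$ consists of inequalities, each within one axis, and possibly empty disjunctions. All four combinations preserve it, so $\mathcal S$ is closed for all four corners. The system is computable in logarithmic space. It is unsatisfiable iff it contains an empty disjunction or a directed cycle with a strict inequality. Since NL is closed under complement, consistency is in NL. It is NL-hard because $\mathrm{CSP}(\{<\})$ is digraph acyclicity.

*Some minimal rule has $|B|\ge2$.* Then $p>q\vee p>q'$ is definable. It contains $(1,0,2)$ and $(1,2,0)$, but not their maximum. If $\mathcal S$ were $NE$-closed, every definable relation would be closed under maximum. So $\mathcal S$ is not closed for all corners.

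To prove P-hardness in this case, we reduce from the monotone circuit value problem [5]. Use one real variable for each node of the circuit. For a gate $g$ with inputs $g_1,g_2$, impose $g>g_1\wedge g>g_2$ if it is an AND gate, and $g>g_1\vee g>g_2$ if it is an OR gate. Require every false input to exceed the output node.

If the output is true, list the true nodes in topological order, followed by the false nodes in topological order. This satisfies all constraints. If the output is false, every false node must exceed some false node, which is impossible. ∎

Path-consistency and its higher-level analogues are Datalog programs that try to derive a contradiction. The next statement needs no complexity assumption.

**Corollary 1.** *For a compass subclass $\mathcal S$, inconsistency of networks over $\mathcal S$ is expressible in Datalog iff $\mathcal S$ is closed for all four corners.*

*Proof.* In case 1, a minimal rule $(r,\{b\})$ of $T$ requires $e\succ_{rb}e'$ for all endpoints $e,e'$ with roles $r,b$, and a rule $(r,\varnothing)$ is a contradiction. By (P1), these inferences are sound whenever the relation set of the star contains $T$, which is a positive condition. A Datalog program can make them, add the inequalities between the two endpoints of each projection, and detect a strict cycle.

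In cases 2 and 3, some order set $L$ is not left-closed or not right-closed. Otherwise Propositions 3 and 5, with reflections, would give closure for all four corners. By the proof of Proposition 2, the set $\Gamma=\{<,\rho_L\}$ is not preserved by both $\mathrm{ll}$ and its dual. For a finite language over $(\mathbb Q,<)$ containing $<$, this implies that $\mathrm{CSP}(\Gamma)$ is not expressible in Datalog [4, Theorem 1.2]. Our reduction replaces each constraint by a primitive positive definition, and such replacements preserve expressibility in Datalog [4, Theorem 2.7 and Proposition 2.8]. ∎

## 5. Explicit Subclasses

### 5.1. Subclasses Containing the Nine-Tile Relation

Let $F$ be the basic relation consisting of all nine tiles. Number the columns from west to east and the rows from south to north. The *indices* of a basic relation $\delta$ are its first and last column and its first and last row. Let $\delta^\square$ be the full block of tiles with these indices, so that $\mathrm{dir}(\mathcal M(a),b)=\mathrm{dir}(a,b)^\square$. The 36 relations with $\delta=\delta^\square$ are *rectangular*.

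A set of rectangular relations is *convex* if it is specified by upper and lower bounds on the four indices (cf. [11]). The empty set is allowed. For boxes $u,v$, the first column $i$ and last column $j$ of $\mathrm{dir}(u,v)$ satisfy
$$\begin{aligned}
i\le1&\iff x^-(u)<x^-(v),&\qquad i\le2&\iff x^-(u)<x^+(v),\\
j\ge2&\iff x^+(u)>x^-(v),&\qquad j\ge3&\iff x^+(u)>x^+(v).
\end{aligned}\tag{4}$$
The same holds for rows.

**Definition 8.** The class $\mathcal H$ consists of the CDC relations $R$ such that

- (i) $\delta\in R$ implies $\delta^\square\in R$;
- (ii) the rectangular members of $R$ form a convex set.

This class contains $\ast$ and all rectangular basic relations, and it is invariant under reflections.

**Theorem 2.** *Let $\mathcal S$ be a compass subclass that contains $F$. Then $\mathbf{RSAT}(\mathcal S)$ is NL-complete if $\mathcal S\subseteq\mathcal H$, and NP-complete otherwise.*

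*Proof.* Suppose $\mathcal S\subseteq\mathcal H$. By (i), a layout is feasible iff its boxes themselves form a solution. By (ii) and (4), this is a conjunction of inequalities. So $\mathcal S$ is closed for all four corners.

By Theorem 1, it remains to show that closure for one corner implies $\mathcal S\subseteq\mathcal H$. We may assume the corner is $SW$, so all stars are clausal. Let $R\in\mathcal S$.

For (i), let $\delta\in R$. By Lemma 2(a), there are a region $a$ and a box $b$ with $\mathrm{dir}(a,b)=\delta$ whose layout is proper. In each tile of $\delta$, place a square inside the interior of $a$, using the same side length for all. Add these squares to the star $\{u\,R\,v\}$ as leaves with relation $F$. The layout is proper and has witness $a$.

If the side length is small enough, every tile of $\delta^\square$ contains a square of that size lying within the bounding box of the squares already placed. Add these as further $F$-leaves. The layout stays proper, and no value $\mathrm{lo}_r$ or $\mathrm{hi}_r$ changes. By Proposition 4 it has a witness $a'$. This region meets every tile of $\delta^\square$ and has $\mathcal M(a')=\mathcal M(a)$. Hence $\delta^\square=\mathrm{dir}(a',b)\in R$.

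For (ii), consider the star $\{u\,R\,v\}$. By (i), a layout is feasible iff the relation between its two boxes lies in $R$. Each clause of this star is constant or equivalent to one comparison between an endpoint of $u$ and an endpoint of $v$. On generic layouts, (4) turns that comparison into a bound on an index. The star is clausal, and every rectangular relation has a generic instance. This proves (ii). ∎

For example, $\{N,E,F,\ast,\delta\}$ is NP-complete for every non-rectangular basic relation $\delta$, which recovers the theorem of [8]. We also obtain the boundary for the rectangular calculus of [11].

**Corollary 2.** *Let $\mathcal R$ be a set of unions of rectangular relations that contains $N$, $E$ and the union of all 36. Consistency of networks over $\mathcal R$, with variables ranging over boxes, is NL-complete if every member of $\mathcal R$ is convex, and NP-complete otherwise.*

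*Proof.* All members of $\mathcal R\cup\{\ast\}$ satisfy (i), so consistency over regions and over boxes coincide. On boxes, $\ast$ is the union of the 36 rectangular relations. The proof of Theorem 2 used $F$ only to establish (i), so it applies to $\mathcal R\cup\{\ast\}$. ∎

### 5.2. A P-Complete Subclass

Without $F$, the middle case of Theorem 1 occurs. Let
$$A=NW{:}N{:}O{:}E{:}S,\qquad A'=NE{:}N{:}O{:}W{:}S,$$
and define
$$R_0=\{A,A'\},\quad R_1=\{\delta:\delta^\square=F,\ SE\notin\delta\},\quad R_2=\{\delta:\delta^\square=F,\ SW\notin\delta\}.$$

**Proposition 7.** *$\mathbf{RSAT}(\{\ast,N,E,R_0,R_1,R_2\})$ is P-complete.*

*Proof.* Consider a star, and let $V_i$ be its set of $R_i$-leaves. Feasibility requires the endpoint inequalities that express the $N$- and $E$-constraints. It also requires the boxes of $V_0\cup V_1\cup V_2$ to lie in the interior of the centre box. We claim that, under these conditions, a layout is feasible iff the centre box has an interior point $(\xi,\eta)$ such that

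- (a) $(\xi,\eta)$ is interior to every box of $V_0$;
- (b) $\xi<x^+(v)$ for all $v\in V_1$, and $\xi>x^-(v')$ for all $v'\in V_2$;
- (c) $\eta>y^-(v)\vee\eta>y^-(v')$ for all $v\in V_1$ and $v'\in V_2$.

Given a witness, choose three of its interior points, off all grid lines and very close to the bottom, left and right sides of its box. Let $\xi$ be the abscissa of the first, and let $\eta_L,\eta_R$ be the heights of the other two. The first point lies in the south row of every leaf in $V_0\cup V_1\cup V_2$. This gives (b) and the $x$-part of (a).

If $V_0$ is empty, take $\eta$ close to the top. Otherwise, relation $A$ to a leaf $w\in V_0$ forces
$$\eta_L>y^+(w)>\eta_R>y^-(w),$$
and $A'$ forces the same with $\eta_L,\eta_R$ exchanged. So the witness has the same relation to all of $V_0$. If it is $A$, take $\eta=\eta_R$. Then (a) holds. Also $\eta>y^-(v)$ for all $v\in V_1$, because the witness misses $SE(v)$. The case $A'$ is symmetric.

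Conversely, (c) implies that $\eta>y^-(v)$ holds throughout $V_1$ or throughout $V_2$. In the first case, draw three segments in the centre box: the full vertical segment at $\xi$, the top side to the left of $\xi$, and the horizontal segment at height $\eta$ to the right of $\xi$. A thin neighbourhood of them, within the box, has relation $A$ to every leaf of $V_0$. It misses $SE(v)$ for $v\in V_1$ and $SW(v')$ for $v'\in V_2$, so it is a witness. In the second case use the mirror image. This proves the claim.

All the conditions are OR-constraints, so the subclass is $SW$-closed. Now take the centre box $[0,10]^2$ and one leaf for each $R_i$, all with $x$-projection $[1,9]$. Give the $R_0$-leaf the $y$-projection $[3,4]$, and give the other two $[1,9]$ and $[5,9]$, in either order. Both layouts are feasible. Their $NE$-combination needs $\eta<4$ and $\eta>5$, so it is infeasible. Case 2 of Theorem 1 applies. ∎

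By Corollary 1, this tractable subclass cannot be decided by path-consistency or by any other Datalog program.

## 6. The Trichotomy in CDC$_d$

The calculus CDC$_d$ allows disconnected regions and has 511 basic relations [14]. Layouts, compass subclasses, corner closure and $\mathcal H$ are defined for it in the same words.

The proofs above use the connectedness of a given region only in Lemmas 1 and 2(b), to show that a region constructed from it is again connected. In CDC$_d$ that check is unnecessary. The square construction in Theorem 2 also covers basic relations that skip the middle row or column. All the arguments therefore apply.

**Theorem 3.** *Theorem 1 and Corollary 1 hold for compass subclasses of CDC$_d$, and all three cases occur. Theorem 2 holds for those that contain $F$.*

## 7. Conclusion

We have classified the consistency problem for every subclass of the CDC, or of CDC$_d$, that contains the universal relation and two perpendicular compass directions. Each is NL-complete, P-complete or NP-complete, according to a decidable closure property of bounding boxes. In the first two cases, regions of bounded complexity suffice and a cubic algorithm applies.

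The classification does not cover subclasses that lack the universal relation or lack two perpendicular compass directions. In addition, the bound $K$ establishes decidability but is far too large for computation. A small bound might make it possible to list the maximal tractable compass subclasses that omit $F$.

## References

[1] M. Bodirsky, P. Jonsson, B. Martin, A. Mottet, Ž. Semanišinová. Complexity classification transfer for CSPs via algebraic products. *SIAM Journal on Computing* 53, 2024. arXiv:2211.03340.

[2] M. Bodirsky, J. Kára. The complexity of temporal constraint satisfaction problems. *Journal of the ACM* 57(2), 2010.

[3] M. Bodirsky, J. Kára. A fast algorithm and Datalog inexpressibility for temporal reasoning. *ACM Transactions on Computational Logic* 11(3), 2010.

[4] M. Bodirsky, J. Rydval. On the descriptive complexity of temporal constraint satisfaction problems. *Journal of the ACM* 70(1), 2023. Statement numbers follow arXiv:2002.09451.

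[5] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9(2), 1977.

[6] R. Goyal, M. Egenhofer. The direction-relation matrix: a representation for direction relations between extended spatial objects. *UCGIS Annual Assembly and Summer Retreat*, 1997.

[7] A. Krokhin, P. Jeavons, P. Jonsson. Reasoning about temporal relations: the tractable subalgebras of Allen's interval algebra. *Journal of the ACM* 50(5), 2003.

[8] W. Liu, S. Li. Reasoning about cardinal directions between extended objects: the hardness result. arXiv:1011.0233, 2010.

[9] W. Liu, X. Zhang, S. Li, M. Ying. Reasoning about cardinal directions between extended objects. *Artificial Intelligence* 174, 2010.

[10] R. H. Möhring, M. Skutella, F. Stork. Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing* 33(2), 2004.

[11] I. Navarrete, A. Morales, G. Sciavicco, M. A. Cárdenas-Viedma. Spatial reasoning with rectangular cardinal relations: the convex tractable subalgebra. *Annals of Mathematics and Artificial Intelligence* 67, 2013.

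[12] B. Nebel, H.-J. Bürckert. Reasoning about temporal relations: a maximal tractable subclass of Allen's interval algebra. *Journal of the ACM* 42(1), 1995.

[13] S. Skiadopoulos, M. Koubarakis. Composing cardinal direction relations. *Artificial Intelligence* 152, 2004.

[14] S. Skiadopoulos, M. Koubarakis. On the consistency of cardinal direction constraints. *Artificial Intelligence* 163, 2005.
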